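\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{lemmaA}{Lemma A.1}
\newtheorem*{lemmaB}{Lemma A.2}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\ld}{\operatorname{ld}}
\newcommand{\ee}{\mathrm{e}}
\begin{document}

\begin{frontmatter}
\title{\textbf{Most Robust Designs for Binary Response Experiments with Unknown Weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an experiment with $n$ experimental conditions and a binary response, under a generalized linear model with an arbitrary model matrix. The information weights of the conditions are unknown and vary independently over given ranges. A design is most robust if it minimizes the maximum loss of $D$-efficiency. Yang, Mandal and Majumdar (2010) found this design for the $2^2$ experiment. We show that if all weights can be arbitrarily close to zero, the most robust design is unique and has an explicit formula. It is not uniform in general, but it is uniform for every hierarchical model on every full factorial. For weights confined to positive intervals, we give a polynomial-time algorithm whose worst-case efficiency is within a factor $n^{1/\ee+o(1)}$ of the best possible. We prove that the exponent $1/\ee$ cannot be lowered unless $\mathrm{NP}=\mathrm{RP}$.
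\end{abstract}
\end{frontmatter}

\section{Introduction}

We study how to allocate experimental units among finitely many conditions when the response is binary and follows a generalized linear model (GLM). An observation at the $i$th condition enters the information matrix with a weight $w_i$, and this weight depends on the unknown parameters and on the link. Yang, Mandal and Majumdar (2010) let each weight vary freely over a range and looked for the design with the smallest maximum loss of $D$-efficiency. For the $2^2$ main-effects model with a common range they proved that it is the uniform design. They left larger experiments open.

Later work obtained locally optimal designs for $2^k$ experiments and examined their robustness (Tong, Volkmer and Yang (2014), Yang, Mandal and Majumdar (2016)). Maximin efficient designs have also been studied for particular nonlinear and heteroscedastic models (Imhof (2001), Braess and Dette (2007)), and minimax allocations for treatment groups with unknown variances by Fackle-Fornius and Nyquist (2015). When the problem has enough symmetry, an averaging argument shows that the uniform design is most robust. That argument is usually lost once a quantitative factor has three levels, some level combinations are infeasible, or the ranges differ. We know of no solution that covers an arbitrary model matrix. This is the problem treated here.

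There are two cases. Suppose first that the weights have no positive lower bound. Then we solve the problem exactly. The conditions split into layers determined by the ranks of submatrices of the model matrix. Each layer receives a share of the units proportional to the number of parameters it adds, and divides that share equally among its conditions. The resulting design is uniform for every hierarchical model on a full factorial, whatever the number, type and spacing of the levels.

Suppose next that each weight lies in a known positive interval. The problem then becomes intractable, and we determine how closely it can be approximated. Let $\kappa$ be the smaller of the number of conditions per parameter and the largest ratio between the ends of an interval. Efficiency $1/\kappa$ is easy to guarantee, so the best guarantee is $\kappa^{-\ell}$ for some $\ell\in[0,1]$. We construct in polynomial time a design that guarantees
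\[
\kappa^{-\ell(1-\log\ell)-o(1)}\qquad(\kappa\to\infty).
\]
Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm improves this exponent at any $\ell\in(0,1)$. The largest gap between the two exponents is $1/\ee$.

For illustration, take a $2^5$ main-effects experiment that also includes three control treatments, each with its own parameter. With 144 units and no lower bound on the weights, the most robust design assigns 3 units to each factorial point and 16 to each control. Its worst-case efficiency is $32.8\%$, against $25.7\%$ for the uniform design.

The layers mentioned above form the principal partition of a matroid, and the design is a multiple of the lexicographically optimal base of Fujishige (1980). That object is classical, and our contribution in the first case is to show that it solves the design problem. The factorial result adapts an argument of Nie and Wang (2015), and the algorithm uses the rounding method of Nikolov (2015) as a subroutine. Regret under interval data has been studied for linear objectives by Kasperski and Zieli\'nski (2006) and Mastin, Jaillet and Chin (2014). Asadollahi and Ostrovskii (2027) study a different, sequential notion of regret for $D$-optimal designs.

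Section 2 sets up the problem. Section 3 gives the exact solution for unrestricted weights, and Section 4 treats bounded ranges. Section 5 concerns the uniform design, and Section 6 contains some remarks. The proofs are in the appendix.

\section{$D$-optimal Designs: Preliminary Setup}

Let $N=\{1,\ldots,n\}$ index the experimental conditions. The model matrix $X$ is $n\times d$, has rank $d$, and has nonzero rows $x_i'$. A design is a probability vector $p=(p_1,\ldots,p_n)$. Its information matrix is
\[
M(p,w)=\sum_{i=1}^n p_iw_ix_ix_i',\qquad
w_i=\nu(\eta_i)=\frac{(d\pi_i/d\eta_i)^2}{\pi_i(1-\pi_i)}>0,
\]
where $\eta_i=x_i'\beta$ and $\pi_i$ is the success probability. For a set $\mathcal W$ of weight vectors, put
\[
\eff(p,w)=\left(\frac{|M(p,w)|}{\max_q|M(q,w)|}\right)^{1/d},\quad
E(p)=\inf_{w\in\mathcal W}\eff(p,w),\quad E^*=\max_pE(p).
\]
The maximum relative loss $R_{\max}$ of Yang, Mandal and Majumdar (2010) is $1-E(p)$. A design is \emph{most robust} if $E(p)=E^*$. One exists because $E$ is upper semicontinuous.

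The weights are \emph{unrestricted} if $\mathcal W=(0,\infty)^n$. Efficiency is invariant under scaling of $w$, so this is equivalent to $0<w_i\le b_i$ for any $b_i$, for example $0<w_i\le1/4$. They have \emph{bounded ranges} if $\mathcal W=\prod_i[a_i,b_i]$ with $0<a_i\le b_i<\infty$. In that case we write
\[
\theta=\max_i b_i/a_i,\qquad \kappa=\min\{\theta,n/d\}.
\]
A fixed link imposes relations among the weights. Lower bounds on efficiency remain valid under these relations. Our optimality statements refer to freely varying weights, except for Theorem~\ref{thm:link}.

Let $r(S)$ be the rank of the rows indexed by $S\subseteq N$. A \emph{basis} is a set $B$ with $|B|=r(B)=d$, that is, the support of a nonsingular saturated design. Let $c_B$ be the squared determinant of these rows, and write $z^B=\prod_{i\in B}z_i$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:cb}
|M(p,w)|=\sum_Bc_Bw^Bp^B .
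\end{equation}
Put $\mu_B=c_Bw^B/\sum_{B'}c_{B'}w^{B'}$. Every design $q$ has $q^B\le d^{-d}$, so
\begin{equation}\label{eq:mu}
\eff(p,w)^d=\frac{\sum_B\mu_Bp^B}{\max_q\sum_B\mu_Bq^B}\ \ge\ d^d\sum_B\mu_Bp^B .
\end{equation}

\begin{lemma}\label{lem:basic}
The function $E$ is concave. For bounded ranges, the infimum defining $E(p)$ is attained at a vertex of $\mathcal W$, and $E^*\ge1/\kappa$.
\end{lemma}

\section{Exact Solution Using the Principal Partition}

In this section the weights are unrestricted. We begin with the worst case of a given design. For the $2^2$ experiment this is Corollary 4.1 of Yang, Mandal and Majumdar (2010).

\begin{lemma}\label{lem:worst}
For unrestricted weights, $E(p)=d\min_B(p^B)^{1/d}$, the minimum being over all bases. In particular, the uniform design has $E(p)=d/n$.
\end{lemma}

Define sets $\emptyset=F_0\subset F_1\subset\cdots\subset F_m=N$ recursively. Among the sets $F$ strictly containing $F_{j-1}$ that maximize
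\begin{equation}\label{eq:density}
\frac{|F|-|F_{j-1}|}{r(F)-r(F_{j-1})},
\end{equation}
let $F_j$ be one of largest size. A maximizer contains every row in its span, so the denominators at the next step are positive. The $j$th \emph{layer} is $F_j\setminus F_{j-1}$. Let $n_j$ be its size and $d_j=r(F_j)-r(F_{j-1})$. The layers form the principal partition, which can be computed in polynomial time by submodular function minimization (see Fujishige (1980)).

\begin{theorem}\label{thm:exact}
For unrestricted weights, the unique most robust design is
\begin{equation}\label{eq:pstar}
p_i^*=\frac{d_j}{d\,n_j}\quad(i\in F_j\setminus F_{j-1}),\qquad\text{and}\qquad
E^*=\prod_{j=1}^m\left(\frac{d_j}{n_j}\right)^{d_j/d}.
\end{equation}
Every design $p$ satisfies $E(p)\le E^*\exp\{-\sum_ip_i^*\log(p_i^*/p_i)\}$.
\end{theorem}

\begin{corollary}\label{cor:uniform}
For unrestricted weights, the uniform design is most robust if and only if
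\begin{equation}\label{eq:balance}
\frac{|S|}{n}\le\frac{r(S)}{d}\qquad\text{for every }S\subseteq N .
\end{equation}
\end{corollary}

We call (\ref{eq:balance}) the \emph{balance condition}. It says that no set of conditions has a larger share of the points than of the parameters. In matroid theory it is known as uniform density. We return to it in Section 5.

\section{Robustness for Bounded Ranges}

We now assume $a_i\le w_i\le b_i$. In statements about computation, $X$, $a$ and $b$ are rational and are listed explicitly in the input. Put $h(\ell)=\ell(1-\log\ell)$ for $0<\ell\le1$ and $h(0)=0$. The maximum of $h(\ell)-\ell$ is $1/\ee$, attained at $\ell=1/\ee$.

\subsection{A design computable in polynomial time}

We use two known facts. Given positive weights $w$, one can find in deterministic polynomial time
\begin{itemize}
\item[(a)] a design $q$ with $w_ix_i'M(q,w)^{-1}x_i\le2d$ for all $i$ (Khachiyan (1996));
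\item[(b)] a basis $B$ with $(c_Bw^B)^{1/d}\ge \ee^{-2}d\max_q|M(q,w)|^{1/d}$ (Nikolov (2015), Lemma 9 and its derandomization in Section 5).
\end{itemize}

If $\kappa=1$, the uniform design or a locally optimal design is fully efficient, so let $\Lambda=\log\kappa>0$. Choose an integer $K$ with $\sqrt\Lambda\le\log K\le\sqrt\Lambda+1$, and let $J$ be the least integer with $K^J\ge\kappa$.

\begin{itemize}
\item[1.] Apply (a) with $w=a$, and call the result $q^0$.
\item[2.] For each $j=1,\ldots,J-1$, start with $U_j=\emptyset$ and carry out $K^j$ rounds. In each round, give weight $a_i$ to the points already in $U_j$ and weight $\max\{a_i,b_i/K^j\}$ to the others. Apply (b), and add the resulting basis to $U_j$.
\item[3.] Put $U_J=N$. Let $\hat p$ be the average of $q^0$ and the uniform designs on $U_1,\ldots,U_J$.
\end{itemize}

Each round finds the conditions that would be needed if those already chosen turned out to be uninformative. There are at most $2\kappa$ rounds in all. Repeated removal of bases is a familiar device in graph sparsification (Nagamochi and Ibaraki (1992)).

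\begin{theorem}\label{thm:alg}
For any model matrix and bounded ranges with $\kappa>1$, write $E^*=\kappa^{-\ell}$. The design $\hat p$ is computed in polynomial time and satisfies
\[
E(\hat p)\ \ge\ \kappa^{-h(\ell)}\exp\{-3-7\sqrt{\log\kappa}\}.
\]
In particular, $E(\hat p)\ge\kappa^{-1/\ee-o(1)}E^*$ as $\kappa\to\infty$, and $E(\hat p)\ge n^{-1/\ee-o(1)}E^*$ as $n\to\infty$.
\end{theorem}

\subsection{The exponent cannot be improved}

The hypothesis $\mathrm{NP}\ne\mathrm{RP}$ says that satisfiability has no randomized polynomial-time algorithm. Under it, the whole curve $h$ is optimal.

\begin{theorem}\label{thm:hard}
Assume $\mathrm{NP}\ne\mathrm{RP}$, and fix $\ell,\gamma\in(0,1)$ and $c>0$.
\begin{itemize}
\item[{\bf (i)}] No randomized polynomial-time algorithm returns, with probability at least $2/3$, a design with $E(p)\ge c\,\kappa^{-h(\ell)+\gamma}$ on every input with $E^*\ge\kappa^{-\ell}$. This holds even for inputs in which all weights have the same range $[1,\theta]$ and $\kappa\ge n^{1-\gamma}$.
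\item[{\bf (ii)}] No such algorithm returns a design with $E(p)\ge c\,n^{-1/\ee+\gamma}E^*$ on every input.
\end{itemize}
\end{theorem}

The algorithm is only asked to produce a good design, and need not evaluate or certify it. In the inputs that we construct, $\theta$ is exponentially large and $\kappa=n/d$.

\subsection{Model matrices with comparable minors}

The difficulty disappears, up to a constant factor, when all bases have comparable determinants and the range is common. With the layers of Section 3, let
\[
\psi=\left(\frac{\max_Bc_B}{\min_Bc_B}\right)^{1/d},\qquad
\Phi_\theta=\prod_{j=1}^m\max\left\{\frac1\theta,\frac{d_j}{n_j}\right\}^{d_j/d}.
\]

\begin{theorem}\label{thm:minor}
Suppose that all weights have range $[1,\theta]$. Let $\bar p$ be the average of the design $p^*$ in (\ref{eq:pstar}) and a $D$-optimal design for equal weights. Then
\[
\frac{\Phi_\theta}{2\ee\psi}\le E(\bar p)\le E^*\le4\ee\psi\,\Phi_\theta .
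\]
\end{theorem}

By total unimodularity, $\psi=1$ for the main-effects model of two qualitative factors on any connected set of cells, and for paired comparisons on any connected graph. For these experiments $\Phi_\theta$ gives $E^*$ up to an absolute constant, for every $\theta$.

\section{Robustness of Uniform Design}

\subsection{Full factorial experiments}

Let the $j$th of $k$ factors have $s_j$ distinct real levels, and let $N$ consist of all $s_1\cdots s_k$ combinations. A model is \emph{hierarchical} if it is spanned by the monomials $t_1^{\alpha_1}\cdots t_k^{\alpha_k}$, $\alpha\in A$, where $A\subseteq\prod_j\{0,\ldots,s_j-1\}$ is closed under lowering a coordinate. This includes response surface models. It also includes the usual hierarchical models for qualitative or mixed factors, since qualitative levels can be given arbitrary distinct scores and all powers of the score retained.

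\begin{theorem}\label{thm:fact}
Every hierarchical model on a full factorial satisfies the balance condition. Hence, for unrestricted weights, the uniform design is its unique most robust design and $E^*=d/n$.
\end{theorem}

No symmetry is needed, and the uniform design need not be $D$-optimal for equal weights. Outside full factorials it can be far from most robust. Take a $2^k$ main-effects experiment, $k\ge2$, and add $s\ge1$ controls, each with its own parameter. By Theorem~\ref{thm:fact}, the factorial points form the first layer and the controls the second. Thus
\[
E^*=\left(\frac{k+1}{2^k}\right)^{(k+1)/(k+1+s)},
\]
while the uniform design guarantees $(k+1+s)/(2^k+s)$. The case $k=5$, $s=3$ is the example of Section 1. For $s=k+1$ the ratio of the two guarantees grows exponentially with $k$.

\subsection{A fixed link}

For conditions in general position, knowing the link hardly changes the best guarantee.

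\begin{theorem}\label{thm:link}
Suppose that $d\ge2$, the model has an intercept, and any $d$ rows of $X$ are linearly independent. Let $\mathcal W=\{(\nu(x_i'\beta))_{i\in N}:\beta\in\mathbb R^d\}$ for the logit, probit, log-log or complementary log-log link. Then the uniform design has $E(p)=d/n$, and $E^*\le1/\lfloor n/d\rfloor$. In particular, the uniform design is most robust if $d$ divides $n$.
\end{theorem}

\section{Discussion}

For unrestricted weights, the most robust design depends only on which sets of conditions are linearly independent. For bounded ranges, Theorems~\ref{thm:alg} and \ref{thm:hard} identify the exponent attainable in polynomial time, assuming $\mathrm{NP}\ne\mathrm{RP}$. The lower-order term in Theorem~\ref{thm:alg} is too large for the bound to be numerically useful at moderate $\kappa$. We also do not know whether $\theta^{1/\ee}$ is the best factor when the guarantee must depend on $\theta$ alone. Finally, the most robust design for a fixed link and an arbitrary model matrix remains open. All results except Theorem~\ref{thm:link} use only the form of $M(p,w)$, so they apply equally to other GLMs and to weighted least squares.

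\bigskip
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\large\bf Appendix}\end{center}

\textbf{\emph{1. Proofs of Lemmas~\ref{lem:basic} and \ref{lem:worst}}}

The function $|M|^{1/d}$ is concave, so $E$ is an infimum of concave functions. For a nonsingular design $q$, the ratio $|M(p,w)|/|M(q,w)|$ is a ratio of affine functions of each $w_i$ by (\ref{eq:cb}). It is therefore monotone in each $w_i$ and is minimized at a vertex. Minimizing over $q$ gives the second assertion. The uniform design has efficiency at least $d/n$ by (\ref{eq:mu}). A design optimal for $w=a$ has efficiency at least $1/\theta$, since $M(q,a)\preceq M(q,w)\preceq\theta M(q,a)$ for all $q$. This proves Lemma~\ref{lem:basic}.

The lower bound in Lemma~\ref{lem:worst} follows from (\ref{eq:mu}). For the upper bound, take $w_i=1$ on a basis $B$ and let the other weights tend to $0$. Then $\mu_B\to1$, so $\eff(p,w)^d\to d^dp^B$. \hfill$\Box$

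\bigskip
\textbf{\emph{2. Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:uniform}}}

The ratios $n_j/d_j$ are strictly decreasing. Indeed, if $n_{j+1}/d_{j+1}\ge n_j/d_j$, then $F_{j+1}$ would be a larger maximizer of (\ref{eq:density}) than $F_j$. Put $y=dp^*$, which increases from layer to layer. Every basis has $|B\cap F_j|\le d_1+\cdots+d_j$, with equality for $j=m$. Summation by parts gives, for every nondecreasing function $\varphi$,
\begin{equation}\label{eq:major}
\sum_{i\in B}\varphi(y_i)\ \ge\ \sum_jd_j\,\varphi(d_j/n_j)=\sum_{i\in N}y_i\varphi(y_i).
\end{equation}
Take $\varphi=\log$. By Lemma~\ref{lem:worst}, $E(p^*)$ is at least $\prod_j(d_j/n_j)^{d_j/d}$.

Now let $S\subseteq N$ and $S_j=S\cap(F_j\setminus F_{j-1})$. The maximality of (\ref{eq:density}) and the submodularity of rank give
\[
\frac{d_j}{n_j}|S_j|\le r(F_{j-1}\cup S_j)-r(F_{j-1})\le r(S\cap F_j)-r(S\cap F_{j-1}).
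\]
Hence $\sum_{i\in S}y_i\le r(S)$ for all $S$, with equality for $S=N$. By the theorem of Edmonds (1970), a nonnegative vector with these properties is a convex combination of indicator vectors of bases. So there is a random basis $B$ with
\begin{equation}\label{eq:random}
\Pr(i\in B)=y_i\qquad(i\in N).
\end{equation}
For any design $p$, the minimum of $\log p^B$ is at most its expectation. Therefore
\[
\log E(p)\le\sum_ip_i^*\log(dp_i)=\sum_j\frac{d_j}{d}\log\frac{d_j}{n_j}-\sum_ip_i^*\log\frac{p_i^*}{p_i}.
\]
The last sum is positive unless $p=p^*$. This proves the theorem. The design $p^*$ is uniform exactly when $m=1$, that is, when $N$ maximizes $|S|/r(S)$. This is (\ref{eq:balance}). \hfill$\Box$

\bigskip
\textbf{\emph{3. Proof of Theorem~\ref{thm:alg}}}

Write $\ld A=d^{-1}\log|A|$. Let $\vee$ denote the coordinatewise maximum, and let $b1_I$ be the vector equal to $b$ on $I$ and to $0$ elsewhere. For positive $w$ put
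\[
V(w)=\max_q\ \ld\{dM(q,w)\},
\]
and let $Q_w$ be the maximizing matrix $dM(q,w)$. Then $-\log\eff(p,w)=V(w)-\ld\{dM(p,w)\}$. We use three properties.
\begin{itemize}
\item[(V1)] $V$ is nondecreasing and $V(tw)=V(w)+\log t$. By (\ref{eq:cb}), it is a convex function of $(\log w_i)_{i\in N}$.
\item[(V2)] If $A$ is positive definite and $w_ix_i'A^{-1}x_i\le1$ for all $i$, then $V(w)\le\ld A$. This follows from $\operatorname{tr}\{A^{-1}dM(q,w)\}\le d$ and the arithmetic--geometric mean inequality. By the equivalence theorem of Kiefer and Wolfowitz (1960), $A=Q_w$ satisfies the hypothesis.
\item[(V3)] If $A$ is a sum of $s$ matrices of the form $dM(q,u)$, with $0\le u\le w$, $q\ge0$ and $\sum_iq_i\le1$, then $\ld A\le V(w)+\log s$. To see this, average the vectors $q$.
\end{itemize}

The next lemma says that, up to a constant, discounting a group of weights costs more when the group is stronger and the competing weights are weaker.

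\begin{lemmaA}
If $0<a\le v$, $0\le u\le\bar u$ and $K\ge1$, then
\[
V(v\vee u)-V(v\vee(u/K))\le V(a\vee\bar u)-V(a\vee(\bar u/K))+\log9 .
\]
\end{lemmaA}

\emph{Proof.} By continuity we may assume $u>0$. For positive definite $A$ and $U$, let
\[
\Psi(A,U)=\ld(A+U)-\ld(A+U/K)=\frac1d\sum_{t=1}^d\log\frac{1+\lambda_t}{1+\lambda_t/K},
\]
where the $\lambda_t$ are the eigenvalues of $A^{-1}U$. Each term is nondecreasing in $\lambda_t$. By the Courant--Fischer theorem, $\Psi$ is nondecreasing in $U$ and nonincreasing in $A$. Thus
\[
\Psi(Q_v+Q_a,\,Q_u)\le\Psi(Q_a,\,Q_u+Q_{\bar u}).
\]
By (V2) and (V3), the left side is at least $V(v\vee u)-V(v\vee(u/K))-\log3$. The right side is at most $V(a\vee\bar u)+\log3-V(a\vee(\bar u/K))$. \hfill$\Box$

Fix $w\in\mathcal W$, and put $L=-\log E^*=\ell\Lambda$. Let $\tau_i=K^j$, where $j$ is the least index with $i\in U_j$. Define
\[
w_i^{(j)}=\max\left\{a_i,\frac{w_i}{\min(\tau_i,K^j)}\right\},\qquad j=0,\ldots,J,
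\]
so that $w^{(0)}=w$. Put $\delta_j=V(w^{(j)})-V(w^{(j+1)})$. By (V1), $\delta_j\le\log K$.

\emph{Step 1: the information in $\hat p$.} Let $A=2(J+1)dM(\hat p,w)$. Since $A\succeq2dM(q^0,a)$, we have $a_ix_i'A^{-1}x_i\le1$ for all $i$. Suppose that $w_i/\tau_i>a_i$, where $\tau_i=K^j$. Then $|U_j|\le dK^j$. This is clear if $j<J$. If $j=J$, then $\kappa\le K^J<\theta$, so $n=d\kappa\le dK^J$. It follows that $A\succeq(w_i/\tau_i)x_ix_i'$, and hence $(w_i/\tau_i)x_i'A^{-1}x_i\le1$. Now (V2) gives $V(w^{(J)})\le\ld A$, that is,
\begin{equation}\label{eq:tele}
-\log\eff(\hat p,w)\le\log(2J+2)+\sum_{j=0}^{J-1}\delta_j .
\end{equation}

\emph{Step 2: $\delta_j\le L/j+5$ for $1\le j<J$.} The $K^j$ rounds that build $U_j$ add disjoint, possibly empty, sets of new points. Let $p$ be a most robust design. In some round, the set $I$ of new points has $p$-mass at most $K^{-j}$. Put
\[
G(t)=V(a\vee K^{-t}b1_I),
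\]
which is convex in $t$ by (V1). We have
\[
M(p,a\vee b1_I)\preceq M(p,a)+M(K^jp1_I,K^{-j}b1_I).
\]
By (V3), $\ld\{dM(p,a\vee b1_I)\}\le G(j)+\log2$. Since $a\vee b1_I\in\mathcal W$, we get $L\ge G(0)-G(j)-\log2$. By convexity,
\begin{equation}\label{eq:slope}
G(j)-G(j+1)\le(L+\log2)/j .
\end{equation}

Let $\bar u$ equal $b/K^j$ on the points not in $U_j$ at the start of that round, and $0$ elsewhere. On the basis chosen in the round, $a\vee\bar u$ agrees with $a\vee K^{-j}b1_I$. Fact (b) therefore gives $V(a\vee\bar u)\le G(j)+2$. By monotonicity, $V(a\vee(\bar u/K))\ge G(j+1)$.

For $\tau_i\le K^j$ put $v_i=w_i^{(j)}$ and $u_i=0$. For $\tau_i>K^j$ put $v_i=a_i$ and $u_i=w_i/K^j$. Then $w^{(j)}=v\vee u$ and $w^{(j+1)}=v\vee(u/K)$. Also $u\le\bar u$, because $\tau_i>K^j$ implies $i\notin U_j$. Lemma A.1 and (\ref{eq:slope}) give
\[
\delta_j\le(L+\log2)/j+2+\log9\le L/j+5 .
\]

\emph{Step 3: summation.} Since $(J-1)\log K<\Lambda$ and $L\le\Lambda$,
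\[
\sum_{j=1}^{J-1}\min\{\log K,L/j\}\le\int_0^\Lambda\min\{1,L/s\}\,ds=\Lambda h(\ell).
\]
The remaining terms in (\ref{eq:tele}) total at most $\log(2J+2)+\log K+5(J-1)$. This is at most $3+7\sqrt\Lambda$, because $J-1\le\sqrt\Lambda$ and $\log(2J+2)\le\log4+(J-1)/2$. The last assertions follow from $h(\ell)\le\ell+1/\ee$ and $\kappa\le n$. \hfill$\Box$

\bigskip
\textbf{\emph{4. Proof of Theorem~\ref{thm:hard}}}

We use two results from complexity theory.

\emph{Label cover} (Arora et al.\ (1998), Raz (1998)). For every $\epsilon>0$ there are a finite alphabet and a polynomial-time map from Boolean formulas to bipartite multigraphs, in which each edge carries a nonempty set of allowed label pairs. If the formula is satisfiable, some labelling of the vertices is allowed on every edge. Otherwise every labelling is allowed on at most a fraction $\epsilon$ of the edges.

\emph{Unique solutions} (Valiant and Vazirani (1986)). If a randomized polynomial-time algorithm finds the satisfying assignment of every formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

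We build an experiment in which a robust design must concentrate on conditions that encode such an assignment. Its allocation then lets us discard half of any list of candidates. Pruning a lexicographically ordered list in this way resembles the method of Ogiwara and Watanabe (1991). We first put label cover in a convenient form.

\begin{lemmaB}
Fix a positive integer $g$. Let a formula be given, with a multiple $D$ of $g$ that exceeds a fixed polynomial in its length. In time polynomial in $D$ one can construct $O(D)$ \emph{items}, each with a \emph{colour} in $\{1,\ldots,D\}$ and a set of \emph{tokens}. For a set $S$ of items, let $\chi(S)$ be its set of colours and $Z(S)$ the union of its token sets. Then:
\begin{itemize}
\item[(i)] if the formula is satisfiable, some $D$ items of distinct colours have at most $3D/g$ tokens in all;
\item[(ii)] otherwise $|\chi(S)|\le|Z(S)|/g$ for every $S$.
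\end{itemize}
\end{lemmaB}

\emph{Proof.} Take a label cover instance with $\epsilon=1/(16g^{10})$. Repeat its edges as evenly as possible to obtain $D/g$ edges, which at most doubles $\epsilon$. Then repeat each edge $g$ times. An item is an edge together with an allowed label pair, and its colour is the edge. Create $D/g$ common tokens, and $\deg(v)/g$ tokens for each pair of a vertex $v$ and a label. An item has the common tokens and the tokens of its two labelled ends. A labelling allowed on every edge gives (i).

For (ii), we may assume that $S\ne\emptyset$ and $|Z(S)|<gD$. Let $\Sigma_v$ be the set of labels that $S$ uses at $v$. Then $\sum_v\deg(v)|\Sigma_v|\le g^2D$. So at most $D/(2g^2)$ edges have an end with $|\Sigma_v|>2g^4$. Choose a random label from each nonempty $\Sigma_v$. On each other edge of $\chi(S)$, the chosen pair is allowed with probability at least $1/(4g^8)$. There are thus at most $4g^8\cdot2\epsilon D=D/(2g^2)$ such edges. Hence $|\chi(S)|\le D/g^2\le|Z(S)|/g$, the last step using the common tokens. \hfill$\Box$

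Suppose that an algorithm as in part (i) of the theorem exists. Since $E$ is concave and nonnegative, averaging independent outputs makes its failure probability exponentially small, at the cost of halving $c$. The letters $J$ and $K$ are given new meanings below.

\emph{Step 1: parameters.} Choose a rational $\sigma\in(0,1)$ and an integer $J\ge2$ such that
\[
\ell_0:=\sigma^{J-1}<\ell,\qquad h_0:=\ell_0\{1+(J-1)(1-\sigma)\}>h(\ell)-\gamma/4 .
\]
This is possible because $h_0\to h(\ell)$ as $\sigma\to1$, if $J$ is the least integer satisfying the first inequality. Choose $g$ with $(1+1/g)\ell_0<\ell$ and $3J/g<\gamma/4$. These numbers are constants. For $1\le j\le J$ put
\[
s_j=\sigma^{J-j},\qquad m_j=d\sigma^{j-1},\qquad D_j=m_j-m_{j+1},
\]
where $m_{J+1}=0$. Then $s_j$ is increasing, $\sum_jD_j=d$, and
\begin{equation}\label{eq:param}
s_jm_j=\ell_0d,\qquad\sum_js_jD_j=h_0d .
\end{equation}

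Let $\phi$ have exactly one satisfying assignment. A \emph{restriction} of $\phi$ adds the requirement that a prefix of the assignment lie lexicographically between two given strings, ends included. Restrictions have length polynomial in that of $\phi$. Choose a large $d$, polynomial in this length, so that Lemma A.2 applies to every restriction with each $D=D_j$. Choose a power of two $K\ge d^{4/\gamma}$, also polynomially bounded, such that every $K_j=K^{s_j}$ is a power of two.

Suppose that we have a sorted list of $K$ distinct binary strings of equal length, one of which is a prefix of the satisfying assignment. Steps 2 to 5 show how to halve this list.

\emph{Step 2: the experiment.} For each level $j<J$, divide the list into $K_j$ consecutive \emph{groups} of equal size. For each group, apply Lemma A.2 with $D=D_j$ to the restriction defined by its first and last strings. Different groups have separate items and tokens. At each level, exactly one group has a satisfiable restriction. Call it \emph{true} and the others \emph{false}.

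Write $\mathbb R^d=W_1\oplus\cdots\oplus W_J$, where $W_j$ is a block of $D_j$ coordinates. Let $P_j$ be the coordinate projection onto $Y_j=W_j\oplus\cdots\oplus W_J$, which has dimension $m_j$. The rows of $X$ are of three kinds.
\begin{itemize}
\item The $d$ coordinate vectors, called \emph{anchors}.
\item One row for each item $i$ at a level $j<J$. Each token $z$ at this level has a vector $y_z\in Y_{j+1}$. The row is the coordinate vector of $W_j$ indexed by the colour of $i$, plus $\sum_{z\in Z(\{i\})}t_{iz}y_z$.
\item At level $J$, $K$ groups of $D_J$ vectors in $W_J$. We also call these vectors items, and count all these groups as false.
\end{itemize}
Choose the $t_{iz}$, the coordinates of the $y_z$, and the coordinates of the level $J$ vectors independently and uniformly from $\{1,\ldots,2^{4n}\}$. With probability at least $1-2^{-n}$, each level $J$ group is a basis of $W_J$ and the following holds.
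\begin{itemize}
\item[(G)] If at most $m_j$ items from levels $1,\ldots,j-1$ can be matched to distinct tokens that they hold, then their images under $P_j$ are linearly independent.
\end{itemize}
Indeed, fix such a set and matching. Set $t_{iz}=1$ on the matching and $0$ elsewhere, and let the matched $y_z$ be distinct coordinate vectors of $Y_j$. This shows that a suitable minor is a nonzero polynomial, of degree at most $2d$. The Schwartz--Zippel lemma and a union bound over at most $J2^n+K$ polynomials give the stated probability. We assume these properties from now on.

Let $T\ge2|X'X|(3nK)^d$ be a perfect square with polynomially many digits, and put $\theta=T^{2J}$. The ranges are
\[
[T^{-2j},\,\theta T^{-2j}]\ \text{ for anchors in }W_j,\qquad
[T^{1-2j}/\theta,\,T^{1-2j}]\ \text{ for items at level }j .
\]
Multiplying each row by the rational number $\sqrt{a_i}$ gives an equivalent input with common range $[1,\theta]$. We analyse the unscaled one. We have $\ell_0Kd\le n=O(Kd)$ and $\theta>n$. So $\kappa=n/d$ is of exact order $K$, and $\kappa\ge n^{1-\gamma}$ for large $d$.

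Let $w$ be a vertex of $\mathcal W$. Call a basis \emph{leading} if it maximizes $w^B$. All weights are integer powers of $T$, every $c_B$ is at least $1$, and $\sum_Bc_B=|X'X|$. Hence
\begin{equation}\label{eq:lead}
\sum_{B\text{ not leading}}\mu_B\le\frac{|X'X|}{T}\le\frac12(3nK)^{-d}.
\end{equation}
By basis exchange, a leading basis has the \emph{greedy property}: for every threshold, its members with weight above the threshold span all rows with weight above the threshold. An item at its lower weight is lighter than every anchor. So every item in a leading basis is at its upper weight.

\emph{Step 3: $E^*\ge\kappa^{-\ell}$.} Let $B$ be leading at a vertex $w$, and let $f_j$ be its number of items from false groups at level $j$. We claim that
\begin{equation}\label{eq:false}
\sum_js_jf_j\le(1+1/g)\ell_0d .
\end{equation}
Assume that some $f_j$ is positive, and let $j$ be the largest such index. Let $S$ be the set of items of $B$ from false groups at levels $1,\ldots,j-1$. Let $\lambda$ be the size of a largest matching of $S$ to tokens. By the deficiency form of Hall's theorem, $\lambda=|S\setminus S'|+|Z(S')|$ for some $S'\subseteq S$. The part of $S'$ in any one group is linearly independent and lies in the span of its colour vectors and token vectors. Lemma A.2(ii), summed over the groups, gives $|S'|\le(1+1/g)|Z(S')|$. Thus $|S|\le(1+1/g)\lambda$.

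The anchors in $W_1,\ldots,W_{j-1}$ and the items in $S$ are all heavier than the level $j$ items. By the greedy property, the level $j$ items of $B$ are independent modulo the span of these rows. By (G), that span has codimension at most $m_j-\min\{\lambda,m_j\}$. Since $f_j>0$, we get $\lambda+f_j\le m_j$. Therefore $f_1+\cdots+f_j\le(1+1/g)m_j$, and (\ref{eq:false}) follows from (\ref{eq:param}).

Consider the following design $p$. It spreads mass $1/(J+1)$ evenly over the anchors and the items of the true groups, which are $O(d)$ points. At each level it spreads a further $1/(J+1)$ evenly over the groups, and evenly within each group. For a constant $c_1>0$, we have $dp_i\ge c_1$ on the anchors and true groups, and $dp_i\ge c_1K^{-s_j}$ throughout level $j$. By Lemma~\ref{lem:basic}, (\ref{eq:mu}), (\ref{eq:lead}) and (\ref{eq:false}),
\[
E^*\ge E(p)\ge\tfrac12c_1K^{-(1+1/g)\ell_0}\ge\kappa^{-\ell}
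\]
for large $d$. So the assumed algorithm applies to this input.

\emph{Step 4: a robust design favours a true group.} Put $\rho_j=2J/K_j$, so that $1/K\le\rho_j\le1$ for large $d$. Let $p$ be any design that gives mass at most $\rho_j$ to the true group at each level $j<J$. We show that $p$ fails the guarantee.

For $j<J$, let $H_j$ be the $D_j$ items of the true group given by Lemma A.2(i). Let $H_J$ be a level $J$ group of least mass. Then $p_i\le\rho_j$ on $H_j$ for every $j\le J$. Let $w$ take its upper values on $H=\bigcup_jH_j$ and its lower values elsewhere.

The rows of weight exactly $T^{1-2j}$ are those of $H_j$. The heavier rows are $H_1,\ldots,H_{j-1}$ and the anchors in $W_1,\ldots,W_{j-1}$. The images of the heavier rows under $P_j$ lie in the span of at most $3d/g$ projected token vectors. The images of $H_j$ are independent, since their $W_j$ components are. By the greedy property, every leading basis contains at least $D_j-3d/g$ members of $H_j$.

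Let $q$ be the average of $p$, the uniform design on $H$, and the uniform design on $N$. Then $p_i/q_i\le3$ everywhere, and $p_i/q_i\le3d\rho_j$ on $H_j$. So every leading basis satisfies
\[
p^B\le(3d)^d\,\Pi\,q^B,\qquad\text{where }\ \Pi=\prod_j\rho_j^{D_j-3d/g}\ge K^{-d}.
\]
All bases have $q^B\ge(3n)^{-d}$. By (\ref{eq:lead}), the bases that are not leading contribute at most $K^{-d}\sum_B\mu_Bq^B$ to $\sum_B\mu_Bp^B$. Hence $\eff(p,w)^d\le2(3d)^d\Pi$. Using (\ref{eq:param}) and $d\le K^{\gamma/4}$, we obtain
\[
E(p)\le12Jd\,K^{-h_0+3J/g}\le12J\,K^{-h(\ell)+3\gamma/4}<c\,\kappa^{-h(\ell)+\gamma}
\]
for large $d$.

\emph{Step 5: finding the assignment.} Run the algorithm. Keep a string if, at some level $j<J$, its group receives mass greater than $\rho_j$. Each level keeps fewer than $K/(2J)$ strings, so fewer than $K/2$ are kept. By Steps 3 and 4, the correct prefix is kept, except with exponentially small probability. Restore discarded strings until there are $K/2$, and extend each by one bit in both ways. This gives a new list of $K$ longer strings that contains a correct prefix.

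Start from all strings of length $\log_2K$, or use exhaustive search if $\phi$ has fewer variables. Repeat until the strings are complete assignments, and test each one. This finds the satisfying assignment in randomized polynomial time, so $\mathrm{NP}=\mathrm{RP}$. Part (i) is proved.

For (ii) we may assume $\gamma<1/\ee$. Choose $\gamma'\in(0,1)$ so small that $(1/\ee-\gamma)/(1-\gamma')\le1/\ee-\gamma'$. On inputs with $E^*\ge\kappa^{-1/\ee}$ and $\kappa\ge n^{1-\gamma'}$, an algorithm as in (ii) would guarantee $c\,\kappa^{-2/\ee+\gamma'}$. Since $h(1/\ee)=2/\ee$, this contradicts (i). \hfill$\Box$

\bigskip
\textbf{\emph{5. Proof of Theorem~\ref{thm:minor}}}

Scale $X$ so that $\min_Bc_B=1$, and put $\Omega(w)=d^{-1}\max_B\log w^B$. From (\ref{eq:cb}), $\sum_Bq^B\le1/d!$ and $d^d/d!\le\ee^d$, we get
\begin{equation}\label{eq:omega}
\Omega(w)\le V(w)\le\Omega(w)+\log(\ee\psi).
\end{equation}
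Let $y=dp^*$, $w\in\mathcal W$ and $\tilde w_i=\max\{1,y_iw_i\}$. The matrix $2dM(\bar p,w)$ dominates the optimal matrix $Q_{(1,\ldots,1)}$ and each $y_iw_ix_ix_i'$. By (V2), $V(\tilde w)\le\ld\{dM(\bar p,w)\}+\log2$. Since $\tilde w_i\ge w_i\max\{1/\theta,y_i\}$, (\ref{eq:major}) gives $\Omega(\tilde w)\ge\Omega(w)+\log\Phi_\theta$. The lower bound now follows from (\ref{eq:omega}).

Next let $p$ be any design and $B$ a basis. Take $w_i=\theta$ on $B$ and $w_i=1$ elsewhere, so that $V(w)\ge\log\theta$. We have
\[
dM(p,w)\preceq dM(p,(1,\ldots,1))+\sum_{i\in B}\theta dp_ix_ix_i' .
\]
The last sum is $d$ times the information of the uniform design on $B$ with weights $\theta dp_i$. By (V3) and (\ref{eq:omega}),
\[
\log E(p)\le\log(2\ee\psi)+\frac1d\sum_{i\in B}\log\max\{1/\theta,dp_i\}.
\]
Average over the random basis in (\ref{eq:random}), and use
\[
\max\{1/\theta,dp_i\}\le\max\{1/\theta,y_i\}\,(1+p_i/p_i^*).
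\]
By Jensen's inequality, $\sum_ip_i^*\log(1+p_i/p_i^*)\le\log2$. Hence $E(p)\le4\ee\psi\Phi_\theta$. \hfill$\Box$

\bigskip
\textbf{\emph{6. Proof of Theorem~\ref{thm:fact}}}

Nie and Wang (2015, Theorem 4.1) gave the following argument for polynomials of bounded total degree. Fix a nonempty $S\subseteq N$ and a monomial order. Let $C$ be the set of exponents of the monomials that do not lead any polynomial vanishing on $S$. By Macaulay's theorem, these monomials form a basis of the functions on $S$, so $|C|=|S|$. The set $C$ is closed under lowering a coordinate. It lies in $\prod_j\{0,\ldots,s_j-1\}$, because a polynomial of degree $s_j$ in $t_j$ vanishes on $N$.

The monomials indexed by $A\cap C$ belong to the model and are independent on $S$. Hence $r(S)\ge|A\cap C|$. By the Harris--FKG inequality, two downward closed subsets of a product of chains are nonnegatively correlated under the uniform distribution. Thus $|A\cap C|\ge|A||C|/n=d|S|/n$, which is (\ref{eq:balance}). \hfill$\Box$

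\bigskip
\textbf{\emph{7. Proof of Theorem~\ref{thm:link}}}

Choose $u$ so that the numbers $x_i'u$ are distinct. Sort them, and form $\lfloor n/d\rfloor$ disjoint blocks of $d$ consecutive points. Each block $B$ is a basis. Since the model has an intercept, we can take $\eta_i=t(x_i'u-z)$ for any $z$ and let $t\to\infty$.

For the logit and probit links, $\log\nu(\eta)$ is asymptotic to $-|\eta|$ and $-\eta^2/2$, respectively. Take $z$ midway between the smallest and largest values of $x_i'u$ on $B$. For the complementary log-log link, $\log\nu(\eta)$ is asymptotic to $\eta$ at $-\infty$ and to $-\ee^\eta$ at $+\infty$. Take $z$ to be the largest value on $B$. The log-log link follows by reflection.

In each case $\max_{i\notin B}w_i/\min_{i\in B}w_i\to0$, so $\mu_B\to1$. Therefore
\[
E(p)\le d(p^B)^{1/d}\le\sum_{i\in B}p_i .
\]
Some block has mass at most $1/\lfloor n/d\rfloor$. For the uniform design every block has mass $d/n$, which matches the lower bound from (\ref{eq:mu}). \hfill$\Box$

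\section*{References}
\small

Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 501--555.

Asadollahi, E. and Ostrovskii, D. M. (2027). Universal designs: optimal algorithms for online D-optimal design of experiments. arXiv:2612.44108.

Braess, D. and Dette, H. (2007). On the number of support points of maximin and Bayesian optimal designs. \emph{Ann. Statist.} 35, 772--792.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.

Fackle-Fornius, E. and Nyquist, H. (2015). Optimal allocation to treatment groups under variance heterogeneity. \emph{Statist. Sinica} 25.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.} 5, 186--196.

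Imhof, L. A. (2001). Maximin designs for exponential growth models and heteroscedastic polynomial models. \emph{Ann. Statist.} 29, 561--576.

Kasperski, A. and Zieli\'nski, P. (2006). An approximation algorithm for interval data minmax regret combinatorial optimization problems. \emph{Inform. Process. Lett.} 97, 177--180.

Khachiyan, L. G. (1996). Rounding of polytopes in the real number model of computation. \emph{Math. Oper. Res.} 21, 307--320.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 363--366.

Mastin, A., Jaillet, P. and Chin, S. (2014). Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043.

Nagamochi, H. and Ibaraki, T. (1992). A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. \emph{Algorithmica} 7, 583--596.

Nie, Z. and Wang, A. Y. (2015). Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. \emph{J. Combin. Theory Ser. A} 134, 196--220. Numbering as in arXiv:1402.3018.

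Nikolov, A. (2015). Randomized rounding for the largest simplex problem. \emph{Proc. 47th ACM STOC}, 861--870. Numbering as in arXiv:1412.0036.

Ogiwara, M. and Watanabe, O. (1991). On polynomial-time bounded truth-table reducibility of NP sets to sparse sets. \emph{SIAM J. Comput.} 20, 471--483.

Raz, R. (1998). A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 763--803.

Tong, L., Volkmer, H. W. and Yang, J. (2014). Analytic solutions for D-optimal factorial designs under generalized linear models. \emph{Electron. J. Stat.} 8, 1322--1344.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47, 85--93.

Yang, J., Mandal, A. and Majumdar, D. (2010). Robustness of optimal designs for $2^2$ experiments with binary response. arXiv:1005.1982.

Yang, J., Mandal, A. and Majumdar, D. (2016). Optimal designs for $2^k$ factorial experiments with binary response. \emph{Statist. Sinica} 26, 385--411.

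\end{document}
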